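\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}

\title{Depth Dependence of Inference Time in Predictive Coding Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns predictive coding in random fully connected ReLU networks of width $n$ and depth $L$. Predictive coding replaces the backward pass by an iterative energy minimization, and it has been an open problem to say how many iterations this takes. The known lower bound is $L$, and the usual picture of diffusing errors suggests $L^2$. We prove that for every width $n\geq L$ the answer is of order $L^3$, and of order $L^{3/2}$ for the best stable momentum method. At large width we also determine what can be gained by tuning layerwise precisions, step sizes and weight variances: for $\log L\lesssim\beta\leq L$, the fewest steps in which a fraction $e^{-\beta}$ of the initial energy can be brought to the first layer is of order $L^3/\beta^2$. These results are for inference linearized at the forward pass, which we show to be exact under weak nudging and in the infinite width limit. The mechanism is the cubic law behind the $L^{-3/2}$ learning rate of \cite{jelassi}.
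\end{abstract}

\section{Introduction}
Any method for training a deep network has to tell the early layers about a mistake made at the output. Backpropagation does so in one sweep. Predictive coding (PC) \cite{rao,whittington}, one of its most studied local alternatives, lets all neurons relax simultaneously toward the minimum of an energy and only then updates the weights. This relaxation is called \emph{inference}. It dominates the cost of the algorithm and is observed to slow down drastically in deep networks \cite{mupc,epc}. Our goal is to find how its duration grows with depth. We do this by adapting the computation that Jelassi et al.\ \cite{jelassi} used to set maximal update ($\mu$P) learning rates.

\subsection{Overview of Predictive Coding Inference}
Take an input $x\in\R^n$ with $\norm{x}^2=n$, a target $y\in\R$, and a network with $L$ hidden layers of width $n$ and one output:
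\[
z^{(1)}=W^{(1)}x,\qquad z^{(\ell+1)}=W^{(\ell+1)}\sigma(z^{(\ell)}),\quad \ell=1,\ldots,L,\qquad \sigma(t)=\max\{0,t\}.
\]
The weights are independent $\mathcal N(0,2/n)$ variables \cite{he}. PC gives the hidden layers free activities $h^{(1)},\ldots,h^{(L)}$, sets $h^{(L+1)}=y$, and defines errors and an energy by
\[
e^{(1)}=h^{(1)}-W^{(1)}x,\qquad e^{(\ell+1)}=h^{(\ell+1)}-W^{(\ell+1)}\sigma(h^{(\ell)}),\qquad F=\frac12\sum_{\ell=1}^{L+1}\pi_\ell\|e^{(\ell)}\|^2 .
\]
Inference starts from the forward pass $h_0=z$ and iterates
\begin{equation}\label{eq:inference}
h^{(\ell)}_{t+1}=h^{(\ell)}_t-\alpha_\ell\nabla_{h^{(\ell)}}F(h_t),\qquad \ell=1,\ldots,L.
\end{equation}
We call the precisions $\pi_\ell>0$ and step sizes $\alpha_\ell>0$ a \emph{parameterization}.\footnote{This includes arbitrary layerwise weight variances. By homogeneity of $\sigma$, multiplying each $W^{(\ell)}$ by $\tau_\ell>0$ is equivalent to multiplying $\pi_\ell$ and dividing $\alpha_\ell$ by $(\tau_1\cdots\tau_\ell)^2$, and rescaling $y$.} The \emph{standard} parameterization is
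\[
\pi_1=\cdots=\pi_L=1,\qquad \pi_{L+1}=\gamma\in(0,1],\qquad \alpha_\ell=1/20.
\]
Here $\gamma=1$ is ordinary PC, small $\gamma$ is the weak nudging used in equilibrium propagation \cite{scellier}, and $1/20$ is a convenient stable step size.

Let $D^{(\ell)}$ be the diagonal mask with entries $\mathbf 1\{z_i^{(\ell)}>0\}$, and put
\[
J_\ell=W^{(\ell+1)}D^{(\ell)}\quad(\ell<L),\qquad g=D^{(L)}W^{(L+1)\top},\qquad \Delta=y-z^{(L+1)}.
\]
We regard $g$ as a vector in $\R^{nL}$ supported on layer $L$. Write $u=h-z\in\R^{nL}$. As long as no activity has changed sign, the output error is $\Delta-\ip gu$ and the vector of hidden errors is $e=Au$, where
\begin{equation}\label{eq:A}
(Au)^{(1)}=u^{(1)},\qquad (Au)^{(\ell+1)}=u^{(\ell+1)}-J_\ell u^{(\ell)}.
\end{equation}
So $F$ equals a quadratic near the forward pass. We denote its Hessian by $H$ and its condition number by $\kappa(H)$. By \emph{linearized inference} we mean \eqref{eq:inference} applied to this quadratic. Its iterates are $u_t,e_t$ and its equilibrium is $u_\infty,e_\infty$. In the standard parameterization,
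\begin{equation}\label{eq:equilibrium}
H=A^\top A+\gamma gg^\top,\qquad e_\infty=\frac{\gamma\Delta}{1+\gamma\norm b^2}\,b,\qquad b:=A^{-\top}g .
\end{equation}
The blocks $b^{(\ell)}=\partial z^{(L+1)}/\partial z^{(\ell)}$ are the vectors computed by backpropagation. PC uses $e^{(\ell)}$ in their place when it updates $W^{(\ell)}$.

The relation between PC at equilibrium and backpropagation is well studied \cite{whittington,limits}. Much less is known about the time needed to get there. Errors advance by at most one layer per step, so $L$ steps are necessary \cite{pinchetti,casnici}, and the first signal to arrive is exponentially small \cite{epc}. Beyond this, \cite[\S3.1]{pinchetti} records an analytic lower bound on the required number of steps as an open problem. The article \cite{mupc} finds numerically that $\kappa(H)$ grows with depth and suggests a trade-off between conditioning and stable signal propagation. A spectral analysis for linear networks appears in \cite{fenchel}, and \cite{seely} describes the motion of errors as diffusive. Most recently, \cite{llm} shows that the precisions can be chosen to make the condition number $O(L^2)$, after which momentum needs a number of steps linear in $L$.

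The diffusive picture is exact when the $J_\ell$ are orthogonal. Then $A^\top A$ is conjugate to a direct sum of Laplacians on a path, and its condition number has order $L^2$. We will see that the picture fails for ReLU networks.

\subsection{Main Results: A Cubic Law for Inference}
We first explain informally where a third power comes from. Let $\Phi_{k,\ell}=J_{\ell-1}\cdots J_k$, with $\Phi_{\ell,\ell}=I$. By \eqref{eq:equilibrium}, $u_\infty$ is a multiple of $A^{-1}b$, and
\begin{equation}\label{eq:link}
(A^{-1}b)^{(\ell)}=\sum_{k\leq\ell}\Phi_{k,\ell}\Phi_{k,\ell}^\top\, b^{(\ell)}.
\end{equation}
Up to a scalar factor in each summand, this is the change in $z^{(\ell)}$ caused by a small gradient step on the \emph{weights}. The key point of \cite{jelassi} is that its mean square grows like $\ell^3$ rather than $\ell^2$, because fourth moments of Jacobians accumulate from layer to layer. The activities must therefore travel a squared distance $L^4$ to create errors of squared size $L$. Our first theorem confirms that the ratio $L^3$ is the time scale of inference.

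To include acceleration, we say that a method is \emph{$B$-stable} if its iterates satisfy $u_\infty-u_t=P_t(H)u_\infty$ for polynomials with $\deg P_t\leq t$, $P_t(0)=1$ and $|P_t|\leq B$ on $[0,\norm H]$. Heavy-ball, Nesterov and Chebyshev iterations all have this polynomial form, and the last condition limits their transient growth.

\begin{theorem}\label{thm:standard}
Given $\delta\in(0,1)$ and $B\geq1$, there is a constant $C$ for which the following is true. Let $n\geq L\geq C$ and consider linearized inference in the standard parameterization, with any $\gamma\in(0,1]$. Each statement below holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $C^{-1}L^3\leq\kappa(H)\leq CL^3$.
\item[(ii)] For any given $t\geq1$, the alignment with backpropagation satisfies
\[
C^{-1}\min\Big\{1,\frac{t^{1/3}}L\Big\}\leq\frac{\ip{e_t}b^2}{\norm{e_t}^2\norm b^2}\leq C\min\Big\{1,\frac{t^{1/3}}L\Big\}.
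\]
\item[(iii)] The first $t$ with $\norm{e_t-e_\infty}\leq\frac12\norm{e_\infty}$ lies between $C^{-1}L^3$ and $CL^3$. To reach the same accuracy, every $B$-stable method needs at least $C^{-1}L^{3/2}$ steps, and some $1$-stable method needs at most $CL^{3/2}$.
\end{enumerate}
The same holds if the hidden weights are $\sqrt2$ times independent Haar orthogonal matrices.
\end{theorem}

Can another parameterization do better? Let $\widehat H=\alpha^{1/2}H\alpha^{1/2}$ be the Hessian preconditioned by the diagonal matrix of step sizes, so that $\|\widehat H\|\leq1$ is the usual step size condition. For $1\leq r\leq L$, let
\[
Q_t(r)=\frac{1}{\pi_{L+1}\Delta^2}\sum_{\ell\leq L+1-r}\pi_\ell\|e_t^{(\ell)}\|^2
\]
be the fraction of the initial energy found at time $t$ at least $r$ layers below the output. This quantity does not depend on the units chosen in each layer.

\begin{theorem}\label{thm:general}
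There are absolute constants $c,C>0$ such that linearized inference satisfies
\begin{align}
\limsup_{n\to\infty}\E\Big[Q_t(r)\,\mathbf 1\{\|\widehat H\|\leq1\}\Big]&\leq C\exp\lr{-c\sqrt{r^3/t}},\label{eq:heat}\\
\limsup_{n\to\infty}\E\Big[Q_\infty(r)\,\mathbf 1\{\kappa(\widehat H)\leq\kappa\}\Big]&\leq C\exp\lr{-c\,r/\kappa^{1/3}}\label{eq:gap}
\end{align}
for every depth $L$, every parameterization, and all $1\leq r\leq L$ and $t,\kappa\geq1$.

Conversely, let $L\geq3$ and $\log L\leq\beta\leq L$, and take $\pi_\ell=e^{-\beta\ell/L}$ and $\alpha_\ell=1/(20\pi_\ell)$. With probability tending to one as $n\to\infty$,
\[
\|\widehat H\|\leq1,\qquad \kappa(\widehat H)\leq C(L/\beta)^3,\qquad Q_t(L)\geq ce^{-3\beta}\quad\text{for all } CL^3/\beta^2\leq t\leq\infty.
\]
\end{theorem}

\noindent Theorem \ref{thm:general} identifies the trade-off between speed and signal up to constants. Suppose a fraction $e^{-\beta}$ of the energy is to reach the first layer, with $C\log L\leq\beta\leq L$. Then, over all parameterizations,
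\[
\text{fewest steps}=\Theta\lr{L^3/\beta^2},\qquad \text{smallest condition number}=\Theta\lr{L^3/\beta^3}.
\]
An inverse polynomial signal thus costs order $L^3/\log^2L$ steps. Any parameterization with condition number $O(L^2)$ leaves the first layer a fraction at most $C\exp(-cL^{1/3})$. For comparison, the classical estimates for banded matrices \cite{carne,demko} give only the diffusive exponents $r^2/t$ and $r/\kappa^{1/2}$ in \eqref{eq:heat} and \eqref{eq:gap}.

Our last statement gives two regimes in which nothing is lost by linearizing.

\begin{proposition}\label{prop:linear}
(a) Fix weights for which no hidden pre-activation vanishes, and fix $\alpha$ and $\pi_1,\ldots,\pi_L$. There is $\varepsilon>0$ such that, whenever $\|\widehat H\|\leq1$ and $\pi_{L+1}|\Delta|\leq\varepsilon$, the iteration \eqref{eq:inference} coincides with linearized inference at all times.

(b) Fix $L,t,y$ and any parameterization. As $n\to\infty$, the Euclidean distance between the true and linearized activities at time $t$ tends to zero in probability, and likewise for the errors.
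\end{proposition}

Several ingredients of the proofs have earlier sources. The linear growth of the spectral variance of Jacobians at infinite width goes back to \cite{pennington}, and \cite{chizat} interprets the law of \cite{jelassi} as a misalignment between forward and backward vectors. The closest result we know in random matrix theory is that resolvents of $R$-diagonal operators blow up with exponent $3/2$ at the spectral radius \cite{hks}. It is the free analogue of our bounds on the inverse of $A$. Other borrowed tools are credited where they are used.

\section{Proof of Theorem \ref{thm:standard}}\label{sec:standard}
\subsection{Notation and Problem Setting}
The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_\delta,C_\delta$ may depend on $\delta$. We assume $n\geq L$. The proof is organized around the decreasing function
\[
m(s)=\ip g{(A^\top A+s)^{-1}g},\qquad s\geq0,\qquad m(0)=\norm b^2 .
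\]
By Cauchy--Schwarz and by completing the square, for $s>0$,
\begin{equation}\label{eq:variational}
m(s)=\max_{u\neq0}\frac{\ip gu^2}{\norm{Au}^2+s\norm u^2}=\min_{e\in\R^{nL}}\Big\{\norm e^2+\frac1s\|g-A^\top e\|^2\Big\}.
\end{equation}
Diffusion would correspond to $m(s)\asymp s^{-1/2}$. We will show that $m(s)\asymp\min\{L,s^{-1/3}\}$ and deduce the theorem from this.

\subsection{Proof Details}
We first remove the dependence of the masks on the weights, using the sign symmetrization of \cite{haninnica,jelassi}.

\begin{lemma}\label{lem:signs}
Let $(\widetilde A,\widetilde g)$ be built like $(A,g)$, but from masks with i.i.d.\ Bernoulli$(1/2)$ entries independent of the weights. There is a coupling and a diagonal sign matrix $S$ such that $A=S\widetilde AS$, $g=S\widetilde g$ and $\Delta\neq0$, outside an event of probability $L2^{-n}$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:signs}]
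Draw weights $\widetilde W$ and independent diagonal matrices $S_1,\ldots,S_L$ of uniform signs. Put $S_0=I$, $S_{L+1}=1$ and $W^{(\ell)}=S_\ell\widetilde W^{(\ell)}S_{\ell-1}$. These weights have the correct law. We have $z^{(\ell)}=S_\ell\zeta^{(\ell)}$, where $\zeta^{(\ell)}$ depends only on $\widetilde W,S_1,\ldots,S_{\ell-1}$. Let $\widetilde D^{(\ell)}_{ii}$ indicate that $(S_\ell)_{ii}=\operatorname{sign}\zeta_i^{(\ell)}$, with $\operatorname{sign}0=1$. Given $\widetilde W$, these are independent fair bits. With probability at least $1-L2^{-n}$ no $\widetilde D^{(\ell)}$ is zero. On this event, almost surely no pre-activation vanishes, $\widetilde D=D$ and $\Delta\neq0$. Take $S=S_1\oplus\cdots\oplus S_L$.
\end{proof}

The quantities in both theorems are unchanged by $S$ and do not depend on the value of $\Delta\neq0$. In this section and the next we therefore take the masks to be independent of the weights. Then $J_1,\ldots,J_{L-1},g$ are independent. For a fixed unit vector $v$, both $\|J_\ell^\top v\|^2$ and $\norm g^2$ have the law of
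\[
\xi=\frac2n\sum_{i=1}^nd_iZ_i^2,\qquad d_i\sim\text{Bernoulli}(1/2),\quad Z_i\sim\mathcal N(0,1)\quad\text{independent}.
\]
Hence $\|\Phi_{k,\ell}^\top v\|^2$ is a product of $\ell-k$ independent copies of $\xi$, and $\|b^{(L)}\|^2,\ldots,\|b^{(1)}\|^2$ are the partial products of $L$ such copies. We have
\begin{equation}\label{eq:xi}
\E\xi=1,\qquad \E(\xi-1)^2=\frac5n,\qquad \E(\xi-1)^4\leq\frac C{n^2},\qquad \E\xi^p\leq e^{Cp^2/n}\quad(p=1,2,\ldots).
\end{equation}
For $p\leq n/8$ the last bound follows from $\xi^p\leq e^{p(\xi-1)}$ and the moment generating function. For $p>n/8$ it follows from $\E\xi^p\leq\E(2\chi_n^2/n)^p\leq2^p(1+2p/n)^p$.

The next lemma contains the fourth moment recursion that drives the result.

\begin{lemma}\label{lem:moments}
Let $j=\ell-k\geq1$ and $\Phi=\Phi_{k,\ell}$. For every unit vector $v$,
\begin{equation}\label{eq:fourth}
\E\|\Phi\Phi^\top v\|^2\geq1+j.
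\end{equation}
Moreover, $\E\norm\Phi^8\leq Cj^4$ and $\mathbb P(\norm\Phi^2>Cj)\leq e^{-n/j}$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:moments}]
Write $K_\ell=\Phi_{k,\ell}\Phi_{k,\ell}^\top$, so that $K_{\ell+1}=WDK_\ell DW^\top$ with independent $W,D,K_\ell$. As in \cite{jelassi}, we integrate out one layer at a time. For a fixed symmetric $X$, Wick's formula gives
\[
\E\tr\big[(WXW^\top)^2\big]=\frac4{n^2}\Big(n(n+1)\tr X^2+n(\tr X)^2\Big)\geq4\tr X^2.
\]
Averaging over $D$ and using $\E(K_\ell)_{ii}=1$, we obtain
\[
\E\tr K_{\ell+1}^2\geq4\E\tr\big[(DK_\ell D)^2\big]=\E\tr K_\ell^2+\sum_i\E(K_\ell)_{ii}^2\geq\E\tr K_\ell^2+n .
\]
By rotation invariance $\E K_\ell^2$ is a multiple of the identity, and \eqref{eq:fourth} follows.

For the operator norm we use a splitting argument from \cite{allenzhu}. Let $p=4\lceil n/j\rceil$, so that $pj\leq8n$. Divide the coordinates into at most $j$ groups of size at most $p$, with coordinate projections $P_a$. The unit sphere of each group has a $\frac12$-net of size at most $5^p$. By \eqref{eq:xi},
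\[
\E\|\Phi^\top P_a\|^{2p}\leq4^p5^pe^{Cp^2j/n}\leq C^p.
\]
Since $\norm\Phi^2\leq\sum_a\|\Phi^\top P_a\|^2$, Minkowski's inequality gives $(\E\norm\Phi^{2p})^{1/p}\leq Cj$. Both remaining claims follow, by Jensen's and Markov's inequalities.
\end{proof}

We now turn \eqref{eq:fourth} into an upper bound on $m$. The idea is that the growing fourth moment makes it cheap to steer a backpropagated vector toward zero.

\begin{lemma}\label{lem:upper}
For all $s>0$ we have $\E m(s)\leq Cs^{-1/3}$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:upper}]
Since $\E m(s)\leq\min\{L,1/s\}$, we may assume $L^{-3}\leq s\leq1$. Let $j=\lceil s^{-1/3}\rceil\leq n$. We build a test vector $e$ for the minimum in \eqref{eq:variational}, starting from $e^{(L)}=g$ and moving down $j$ layers at a time.

Suppose $e^{(\ell)}=v$ has been defined as a function of $g,J_{L-1},\ldots,J_\ell$, and that $a=\ell-j\geq1$. Condition on these variables. The construction is linear in $v$, so we take $\norm v=1$. With $\theta>0$ to be chosen, put
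\[
w=\Phi_{a,\ell}^\top v,\qquad e^{(k)}=J_k^\top e^{(k+1)}-\theta\,\Phi_{a,k}w,\qquad k=\ell-1,\ldots,a .
\]
For these $k$,
\[
(g-A^\top e)^{(k)}=\theta\,\Phi_{a,k}w,\qquad e^{(k)}=\Phi_{k,\ell}^\top v-\theta\sum_{i=k}^{\ell-1}\Phi_{k,i}^\top\Phi_{a,i}w .
\]
We have $\E\norm w^4=(1+5/n)^j\leq C$. H\"older's inequality and Lemma \ref{lem:moments} give an absolute constant $C_0\geq1$ such that
\[
\E\norm{\Phi_{a,k}w}^2\leq C_0j,\qquad \E\Big\|\sum_{i=k}^{\ell-1}\Phi_{k,i}^\top\Phi_{a,i}w\Big\|^2\leq C_0j^4 .
\]
On the other hand, $w=\Phi_{a,i}^\top(\Phi_{i,\ell}^\top v)$, and the vector in parentheses is independent of $\Phi_{a,i}$ with mean square norm one. So \eqref{eq:fourth} gives $\sum_{i=a}^{\ell-1}\E\norm{\Phi_{a,i}w}^2\geq j^2/2$. Expanding the square,
\[
\E\|e^{(a)}\|^2\leq1-\theta j^2+C_0\theta^2j^4=1-\frac1{4C_0}\qquad\text{for }\theta=\frac1{2C_0j^2}.
\]
With this $\theta$, the layers $a,\ldots,\ell-1$ contribute at most $Cj+Cs^{-1}j^{-2}\leq Cj$ in expectation to \eqref{eq:variational}.

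Thus each block costs at most $Cj$ times the squared norm of its incoming vector, and it shrinks that squared norm by a fixed factor in expectation. If fewer than $j$ layers remain, we finish with $\theta=0$, at cost at most $j$. Summing a geometric series gives $\E m(s)\leq Cj$.
\end{proof}

For the matching lower bound we use a truncation of the vector \eqref{eq:link}.

\begin{lemma}\label{lem:twosided}
Let $L\geq C_\delta$, $s\in[L^{-3},20]$ and $K\geq1$. With probability at least $1-\delta$,
\begin{gather}
1\leq\norm H\leq20,\qquad \|A^{-1}\|^2\leq C_\delta L^3,\label{eq:norms}\\
c_\delta L\leq m(0)\leq C_\delta L,\qquad m(s)\geq c_\delta s^{-1/3},\qquad m(s/K)\leq C_\delta(K/s)^{1/3}.\label{eq:m}
\end{gather}
The constants do not depend on $s$ or $K$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:twosided}]
It suffices to obtain each of a bounded number of events with probability $1-O(\delta)$. The diagonal entries of $H$ are at least one. Outside an event of probability $CLe^{-cn}$, all hidden weight matrices have norm at most $3$ and $\norm g^2\leq2$, which gives $\norm H\leq18$. The blocks of $A^{-1}$ are the $\Phi_{k,\ell}$, so
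\[
\E\|A^{-1}\|^2\leq\sum_{k\leq\ell}\E\norm{\Phi_{k,\ell}}^2\leq CL^3.
\]
The remaining upper bounds follow from Markov's inequality, $\E m(0)=L$ and Lemma \ref{lem:upper}.

Let $\xi_1,\ldots,\xi_L$ be the factors whose partial products are the $\|b^{(\ell)}\|^2$. By \eqref{eq:xi}, they all lie in $[\frac12,\frac32]$ with probability at least $1-CL/n^2$, and then $\log\xi_i\geq(\xi_i-1)-(\xi_i-1)^2$. Since $\sum_i\E(\xi_i-1)^2\leq5$, the inequalities of Kolmogorov and Markov give $\min_\ell\|b^{(\ell)}\|^2\geq c_\delta$ with probability $1-O(\delta)$. In particular $m(0)\geq c_\delta L$.

Finally, let $j=\lceil s^{-1/3}\rceil$, so that $j\leq L$ and $sj^3\leq20$. Let $b'$ be the restriction of $b$ to the top $j$ layers, and put $u=A^{-1}b'$. Then $\ip gu=\norm{Au}^2=\norm{b'}^2\geq c_\delta j$. The vector $u$ is supported on the same layers, where by H\"older's inequality and Lemma \ref{lem:moments}
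\[
u^{(\ell)}=\sum_{L-j<k\leq\ell}\Phi_{k,\ell}b^{(k)},\qquad \E\|u^{(\ell)}\|^2\leq Cj^3 .
\]
So $\norm u^2\leq C_\delta j^4$ with probability $1-\delta$, and the maximum in \eqref{eq:variational} is at least $c_\delta j$.
\end{proof}

It remains to translate these estimates into dynamics. The Sherman--Morrison formula gives $(H+s)^{-1}g=(A^\top A+s)^{-1}g/(1+\gamma m(s))$, and therefore
\begin{equation}\label{eq:SM}
\ip g{(H+s)^{-1}g}=\frac{m(s)}{1+\gamma m(s)},\qquad \norm{(H+s)^{-1}g}^2\leq\frac{m(s)}{s(1+\gamma m(s))^2}.
\end{equation}
A method with polynomials $P_t$ has iterates $u_t=\gamma\Delta\,\varphi_t(H)g$, where $\varphi_t(\lambda)=(1-P_t(\lambda))/\lambda$. Plain inference has $P_t(\lambda)=(1-\lambda/20)^t$. From $1-tx\leq(1-x)^t\leq1/(1+tx)$ on $[0,1]$ we get in this case
\begin{equation}\label{eq:filter}
\frac1{\lambda+20/t}\leq\varphi_t(\lambda)\leq\min\Big\{\frac t{20},\frac1\lambda\Big\}\leq\frac2{\lambda+20/t},\qquad 0<\lambda\leq20 .
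\end{equation}

\begin{lemma}\label{lem:slow}
There is $K=K(\delta,B)\geq1$ such that, for $L$ large in terms of $\delta,B$ and for $s=K^2/L^3$, the following holds with probability at least $1-\delta$. The bounds \eqref{eq:norms} are valid, and every function with $|\varphi(\lambda)|\leq4B/(\lambda+s)$ on the spectrum of $H$ satisfies
\[
\norm{\gamma\Delta\,A\varphi(H)g-e_\infty}>\tfrac12\norm{e_\infty}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:slow}]
Work on the event of Lemma \ref{lem:twosided}, and suppose that some $\varphi$ violates the claim. Put $u=(1+\gamma m(0))\varphi(H)g$. By \eqref{eq:equilibrium} we have $\norm{Au-b}\leq\frac12\norm b$, so
\[
\ip gu=\ip b{Au}\geq\tfrac12m(0),\qquad \norm{Au}^2\leq\tfrac94m(0).
\]
Since $(1+\gamma m(0))/(1+\gamma m(s))\leq m(0)/m(s)$, equation \eqref{eq:SM} gives $s\norm u^2\leq16B^2m(0)^2/m(s)$. Insert these three bounds into the first formula of \eqref{eq:variational} at the point $s/K$. Using \eqref{eq:m}, we find
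\[
1\leq9\,\frac{m(s/K)}{m(0)}+64B^2\,\frac{m(s/K)}{K\,m(s)}\leq C_\delta\lr{K^{-1/3}+B^2K^{-2/3}}.
\]
This is false for large $K$.
\end{proof}

We can now prove the three parts of the theorem.

\medskip\noindent\emph{Part (i).} The upper bound follows from \eqref{eq:norms} and $H\succeq A^\top A$. Take $s$ as in Lemma \ref{lem:slow}. If $\lambda_{\min}(H)\geq s$, the lemma would apply to $\varphi(\lambda)=1/\lambda$, which produces $e_\infty$ exactly. Hence $\lambda_{\min}(H)<K^2/L^3$, while $\norm H\geq1$.

\medskip\noindent\emph{Part (ii).} Let $s=20/t$, $u=\varphi_t(H)g$ and $X=\ip gu$. The alignment equals $X^2/(\norm{Au}^2m(0))$. By \eqref{eq:SM} and \eqref{eq:filter},
\[
X\geq\frac{m(s)}{1+\gamma m(s)},\qquad \norm{Au}^2=\ip u{Hu}-\gamma X^2\leq X(1-\gamma X),\qquad s\norm u^2\leq\frac{4X^2}{m(s)} .
\]
The first two relations show that the alignment is at least $m(s)/m(0)$. The lower bound follows from \eqref{eq:m}, together with $m(s)\geq m(L^{-3})$ when $s<L^{-3}$. For the upper bound we may assume $t\leq L^3$. The third relation and \eqref{eq:variational} give
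\[
X^2\leq m(s/K)\norm{Au}^2+\frac{4m(s/K)}{K\,m(s)}X^2 .
\]
By \eqref{eq:m}, the last coefficient is at most $\frac12$ for a suitable $K=K(\delta)$. The alignment is then at most $2m(s/K)/m(0)\leq C_\delta t^{1/3}/L$.

\medskip\noindent\emph{Part (iii).} By \eqref{eq:filter}, Lemma \ref{lem:slow} applies to plain inference at all times $t\leq L^3/K^2$. For a $B$-stable method, Markov's inequality for polynomials gives $|P_t'|\leq2Bt^2/\norm H$ on $[0,\norm H]$. On this interval, therefore,
\[
|\varphi_t(\lambda)|\leq2B\min\{t^2,1/\lambda\}\leq\frac{4B}{\lambda+t^{-2}},
\]
and the lemma applies at all times $t\leq L^{3/2}/K$. For the upper bounds, \eqref{eq:norms} gives
\[
\norm{e_t-e_\infty}^2\leq\ip{u_\infty}{HP_t(H)^2u_\infty}\leq C_\delta L^3\norm{e_\infty}^2\max_{0\leq\lambda\leq20}\lambda P_t(\lambda)^2 .
\]
The maximum is at most $10/t$ for plain inference. It is at most $20/(2t+1)^2$ for the classical Chebyshev choice
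\[
P_t(20\sin^2\vartheta)=\frac{\sin((2t+1)\vartheta)}{(2t+1)\sin\vartheta},
\]
which has degree $t$ and is $1$-stable.

\medskip
For scaled orthogonal weights, the sign and rotation invariances and the bound $\norm W\leq3$ remain valid. The inequality $\E\tr[(WXW^\top)^2]\geq4\tr X^2$ becomes an equality. The new $\xi$ is the conditional expectation of the old one given $d$ and $Z/\norm Z$, so it has mean one and inherits the upper bounds in \eqref{eq:xi} by Jensen's inequality. We used nothing else about the weights. This proves Theorem \ref{thm:standard}.

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}
\subsection{Notation and Problem Setting}
Put $\mu_\ell=\pi_\ell\alpha_\ell$ and $\nu_\ell=\pi_{\ell+1}\alpha_\ell$ for $1\leq\ell\leq L$, and $\nu_0=0$. The weighted version of \eqref{eq:A} is
\[
(Tu)^{(\ell)}=\sqrt{\mu_\ell}\,u^{(\ell)}-\sqrt{\nu_{\ell-1}}\,J_{\ell-1}u^{(\ell-1)} .
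\]
Let $\widehat T$ be $T$ with the row $-\sqrt{\nu_L}\,g^\top$ appended, and let $o\in\R^{nL+1}$ be the unit vector of this last coordinate. Divide $u^{(\ell)}$ by $\sqrt{\alpha_\ell}$ and multiply $e^{(\ell)}$ by $\sqrt{\pi_\ell}$. In these coordinates the full error vector is $\sqrt{\pi_{L+1}}\Delta\,o+\widehat Tu$, and linearized inference is gradient descent with unit step on half its squared norm.

Thus $\widehat H=\widehat T^\top\widehat T$. The block tridiagonal matrix $M=\widehat T\widehat T^\top$ has the same eigenvalues and one additional zero. If $\Pi$ is the projection onto layers $1,\ldots,L+1-r$, then
\begin{equation}\label{eq:Q}
Q_t(r)=\norm{\Pi(I-M)^to}^2,\qquad Q_\infty(r)=\norm{f(0)}^2,\qquad f(s):=s\,\Pi(M+s)^{-1}o,
\end{equation}
where $f(0)$ is defined by continuity. We will bound $f$ on the positive axis and then continue the bound analytically.

For the next two lemmas, fix $s=\eta^2$ with $\eta\in(0,1]$, and a deterministic sequence of masks with $\tr D^{(\ell)}/n\to\frac12$. Expectations are over the weights. Let $\Pi_\ell$ project $\R^{nL}$ onto layer $\ell$, and let $D_\ell$ project onto the active neurons of that layer. For complex $|\theta|<\eta$, define
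\[
G(\theta)=\begin{pmatrix}\eta I&T\\-T^\top&\eta I+\theta D_L\end{pmatrix}^{-1},\qquad \norm{G(\theta)}\leq\frac1{\eta-|\theta|},
\]
and denote its blocks by $G_{11},G_{12},G_{21},G_{22}$. By Montel's theorem, every sequence of widths has a subsequence along which the limits
\[
v_\ell=\lim\frac2n\E\tr(D_\ell G_{22}),\qquad \bar v_\ell=\lim\frac2n\E\tr((\Pi_\ell-D_\ell)G_{22}),\qquad w_\ell=\lim\frac2n\E\tr(\Pi_\ell G_{11})
\]
exist locally uniformly in $\theta$, together with their derivatives. We work along such a subsequence.

\subsection{Proof Details}
The limits obey a Dyson equation of a standard kind (see e.g.\ \cite{hachem}). We include the short derivation.

\begin{lemma}\label{lem:dyson}
For real $\theta$, put $p_1=\eta$ and $q_L=\eta+\theta$, and for $1\leq\ell<L$ put $p_{\ell+1}=\eta+\nu_\ell v_\ell$ and $q_\ell=\eta+\nu_\ell w_{\ell+1}$. These numbers are positive, and
\begin{equation}\label{eq:dyson}
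v_\ell=\frac{p_\ell}{\mu_\ell+p_\ell q_\ell},\qquad \bar v_\ell=\frac{p_\ell}{\mu_\ell+p_\ell\eta},\qquad w_\ell=\frac{q_\ell}{\mu_\ell+p_\ell q_\ell}+\frac\eta{\mu_\ell+p_\ell\eta}.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:dyson}]
Implicit constants here may depend on everything except $n$. Let $X$ be the random part of $T$. Its entries are independent centered Gaussians. Their variance is $\sigma_{ij}^2=2\nu_\ell/n$ if $i$ is in layer $\ell+1$ and $j$ is active in layer $\ell$, and zero otherwise. Write $G^{-1}=Y_0+Y$, where $Y_0$ is deterministic and $Y=\left(\begin{smallmatrix}0&X\\-X^\top&0\end{smallmatrix}\right)$. Gaussian integration by parts gives
\[
I=Y_0\,\E G+\E[\Sigma G],\qquad \Sigma=-\E_{Y'}[Y'GY'],
\]
with $Y'$ an independent copy of $Y$.

The upper right block of $\Sigma$ has entries $-\sigma_{ij}^2(G_{21})_{ji}$. Since the variances are constant on blocks, its norm is $O(1/n)$. The same holds for the lower left block. The other two blocks are diagonal, with entries $\sum_j\sigma_{ij}^2(G_{22})_{jj}$ and $\sum_i\sigma_{ij}^2(G_{11})_{ii}$. These are nonnegative, because $G_{11}$ and $G_{22}$ are positive definite for real $\theta$. They are multiples of the normalized traces above, which have variance $O(n^{-2})$ by the Gaussian Poincar\'e inequality.

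It follows that $(Y_0+\Sigma_0)\E G=I+O(1/n)$ in operator norm, where $\Sigma_0$ is the mean of the diagonal part of $\Sigma$. The matrix $Y_0+\Sigma_0$ is a direct sum of $2\times2$ matrices, one for each neuron. In layer $\ell$ they converge to
\[
\begin{pmatrix}p_\ell&\sqrt{\mu_\ell}\\-\sqrt{\mu_\ell}&q_\ell\end{pmatrix}\ \text{ for active neurons},\qquad \begin{pmatrix}p_\ell&\sqrt{\mu_\ell}\\-\sqrt{\mu_\ell}&\eta\end{pmatrix}\ \text{ for inactive neurons}.
\]
Inverting them and taking traces gives \eqref{eq:dyson}.
\end{proof}

Let a prime denote the derivative at $\theta=0$, and let $R=(T^\top T+s)^{-1}$. At $\theta=0$ we have $G_{22}=\eta R$, $G_{12}=-TR$ and $G_{21}=RT^\top$. Hence $G_{11}'=TRD_LRT^\top$ and $G_{22}'=-sRD_LR$. The vector $g$ is independent of $T$ and has covariance $\frac2nD_L$, so
\[
V_\ell:=w_\ell'=\lim\E\norm{\Pi_\ell TRg}^2,\qquad U_\ell:=-v_\ell'=\lim s\,\E\norm{D_\ell Rg}^2,
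\]
and similarly $\bar U_\ell:=-\bar v_\ell'=\lim s\,\E\norm{(\Pi_\ell-D_\ell)Rg}^2$. We define the nondecreasing sequence
\[
\cE_\ell=\sum_{k\leq\ell}(V_k+U_k+\bar U_k),\qquad \cE_0=0,\qquad \cE_L=\lim\E\ip g{Rg}=v_L(0)/\eta>0 .
\]
The following inequality is the heart of the proof. It plays the role of the recursion in Lemma \ref{lem:moments}, and the parameterization has dropped out of it.

\begin{lemma}\label{lem:key}
If $\nu_1,\ldots,\nu_{L-1}\leq1$, then for $1\leq\ell<L$,
\begin{equation}\label{eq:key}
(\cE_{\ell+1}-\cE_{\ell-1})^2\geq4s\sum_{k<\ell}\cE_k^2 .
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $\rho_\ell=q_\ell v_\ell\in(0,1)$. Put $\Psi_\ell=\nu_\ell v_\ell w_{\ell+1}$ for $1\leq\ell<L$, and $\Psi_0=0$. By Lemma \ref{lem:dyson},
\[
\Psi_\ell=(q_\ell-\eta)v_\ell=\rho_\ell-\eta v_\ell,\qquad \Psi_{\ell-1}=(p_\ell-\eta)w_\ell=\rho_\ell+\eta\bar v_\ell-\eta w_\ell .
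\]
Subtracting, differentiating and summing over layers gives $\Psi_\ell'=\eta\cE_\ell$. With all functions now evaluated at $\theta=0$, this has two consequences:
\begin{align}
\eta\cE_\ell&=\nu_\ell(v_\ell V_{\ell+1}-w_{\ell+1}U_\ell)\leq\nu_\ell v_\ell V_{\ell+1},\label{eq:flux}\\
\rho_\ell'&=\eta(\cE_\ell-U_\ell)\geq\eta\cE_{\ell-1}.\label{eq:rho}
\end{align}
Let $x_\ell=U_\ell/v_\ell=-(\log v_\ell)'\geq0$, and take $2\leq\ell<L$. We have $v_\ell=p_\ell(1-\rho_\ell)/\mu_\ell$ and $-p_\ell'=(p_\ell-\eta)x_{\ell-1}$. Therefore \eqref{eq:rho} gives
\begin{equation}\label{eq:x}
x_\ell=\Big(1-\frac\eta{p_\ell}\Big)x_{\ell-1}+\frac{\rho_\ell'}{1-\rho_\ell}\geq\Big(1-\frac\eta{p_\ell}\Big)x_{\ell-1}+\eta\cE_{\ell-1}.
\end{equation}
Next, \eqref{eq:flux} at $\ell-1$ implies $\eta\cE_{\ell-1}\leq(p_\ell-\eta)(\cE_\ell-\cE_{\ell-1})$, that is, $(1-\eta/p_\ell)\cE_\ell\geq\cE_{\ell-1}$. Multiplying \eqref{eq:x} by $\cE_\ell$, we obtain
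\[
x_\ell\cE_\ell\geq x_{\ell-1}\cE_{\ell-1}+\eta\cE_{\ell-1}^2,\qquad\text{and hence}\qquad x_\ell\cE_\ell\geq\eta\sum_{k<\ell}\cE_k^2 .
\]
The last inequality also holds for $\ell=1$. Finally, multiply \eqref{eq:flux} by $x_\ell$ and use $\nu_\ell\leq1$:
\[
s\sum_{k<\ell}\cE_k^2\leq\eta x_\ell\cE_\ell\leq U_\ell V_{\ell+1}\leq\tfrac14(U_\ell+V_{\ell+1})^2\leq\tfrac14(\cE_{\ell+1}-\cE_{\ell-1})^2.\qedhere
\]
\end{proof}

We return to random masks and deduce that $f$ decays on the length scale $s^{-1/3}$.

\begin{lemma}\label{lem:resolvent}
If $\nu_1,\ldots,\nu_{L-1}\leq1$, then for every $s_0\in(0,1]$,
\[
\limsup_{n\to\infty}\ \sup_{s_0/2\leq s\leq s_0}\E\norm{f(s)}^2\leq C\exp\big(-crs_0^{1/3}\big).
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:resolvent}]
On this interval $\norm f\leq1$ and $f$ is Lipschitz uniformly in $n$, so it suffices to treat one $s$. With probability tending to one, all $\tr D^{(\ell)}/n$ are within $n^{-1/3}$ of $\frac12$. We fix such masks maximizing the conditional expectation, and pass to a subsequence as above that attains the limit superior.

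Let $j=\lceil s^{-1/3}\rceil$ and $1\leq k\leq L-j-1$. For $1\leq i\leq j$, inequality \eqref{eq:key} gives $\cE_{k+i+1}-\cE_{k+i-1}\geq2\sqrt{si}\,\cE_k$. Summing over $i$,
\[
2(\cE_{k+j+1}-\cE_k)\geq\tfrac43\sqrt s\,j^{3/2}\cE_k\geq\tfrac43\cE_k .
\]
So $\cE_{k+j+1}\geq\frac53\cE_k$, and iterating gives $\cE_{L+1-r}\leq C\exp(-crs^{1/3})\,\cE_L$.

Now $s(M+s)^{-1}=I-\widehat T(\widehat H+s)^{-1}\widehat T^\top$, where $\widehat T^\top o=-\sqrt{\nu_L}\,g$ and $\widehat H=T^\top T+\nu_Lgg^\top$. The Sherman--Morrison formula yields
\[
\norm{f(s)}^2=\frac{\nu_L\norm{\Pi TRg}^2}{(1+\nu_L\ip g{Rg})^2}\leq\frac{\norm{\Pi TRg}^2}{4\ip g{Rg}} .
\]
Given $T$, the quadratic form $\ip g{Rg}$ has variance $O(1/n)$, and its conditional mean concentrates by the Poincar\'e inequality. So it tends to $\cE_L$ in probability. The mean of $\norm{\Pi TRg}^2$ tends to $\sum_{k\leq L+1-r}V_k\leq\cE_{L+1-r}$. Since $\norm f\leq1$, the claim follows.
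\end{proof}

To leave the positive axis we use the two-constant theorem in the following form.

\begin{proposition}\label{prop:two}
Let $\Omega\subset\mathbb C$ be a sector or a half-plane, $I\subset\Omega$ a closed segment of positive length, and $K\subset\Omega$ compact. There is $\omega\in(0,1]$, unchanged by dilating all three sets, with this property: if $\phi$ is analytic on $\Omega$ with values in a Hilbert space, $\norm\phi\leq1$ on $\Omega$ and $\norm\phi\leq\varepsilon$ on $I$, then $\norm\phi\leq\varepsilon^\omega$ on $K$.
\end{proposition}
\begin{proof}
Apply \cite[\S4.3]{ransford} to the subharmonic function $\log\norm\phi$ on $\Omega\setminus I$. The exponent $\omega$ is the infimum over $K$ of the harmonic measure of $I$.
\end{proof}

We apply this to $f$, viewed as a function with values in the space of square integrable random vectors. We write $\norm\cdot_{L^2}$ for the norm of that space.

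\medskip\noindent\emph{Proof of \eqref{eq:heat}.} Let $\mathcal S=\{\|\widehat H\|\leq1\}$. On $\mathcal S$ we have $\nu_\ell\norm{J_\ell}^2\leq1$, while $\norm{J_\ell}^2$ is at least a copy of $\xi$, which tends to one. If $\nu_\ell>1$ for some $\ell<L$, then $\mathbb P(\mathcal S)\to0$ and we are done, since $Q_t\leq1$ on $\mathcal S$. So we may use Lemma \ref{lem:resolvent}. We may also assume $t\geq r$, because otherwise $Q_t(r)=0$.

In the sector $|\arg s|<7\pi/8$ we have $\norm{f(s)}\leq C$. Lemma \ref{lem:resolvent} and Proposition \ref{prop:two} give an absolute $c_1\in(0,1]$ such that, for $s_0\in(0,1]$,
\[
\limsup_{n\to\infty}\ \sup_{s\in K}\norm{f(s)}_{L^2}\leq Ce^{-c_1rs_0^{1/3}},\qquad K=\{|s|=s_0,\ |\arg s|\leq3\pi/4\}.
\]
Let $\Gamma$ be the boundary of $\{|s|<s_0\}\cup\{|s|<5/4,\ |\arg(-s)|<\pi/4\}$. It surrounds $[-1,0]$, so on $\mathcal S$
\[
\Pi(I-M)^to=\frac1{2\pi i}\oint_\Gamma(1+s)^tf(s)\,\frac{ds}s .
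\]
On $\Gamma\setminus K$ we have $\mathbf 1_{\mathcal S}\norm{f(s)}\leq C$ and $|1+s|^2\leq1-\sqrt2|s|+|s|^2\leq1-|s|/8$. Therefore, if $ts_0\geq1$,
\[
\limsup_{n\to\infty}\norm{\mathbf 1_{\mathcal S}\Pi(I-M)^to}_{L^2}\leq Ce^{-ts_0/16}+Ce^{ts_0-c_1rs_0^{1/3}} .
\]
Choose $s_0=(c_1r/2t)^{3/2}$, for which $ts_0=\frac12c_1rs_0^{1/3}=(c_1/2)^{3/2}\sqrt{r^3/t}$. This gives \eqref{eq:heat} when $ts_0\geq1$. When $ts_0<1$, it follows from $Q_t\leq1$.

\medskip\noindent\emph{Proof of \eqref{eq:gap}.} Multiplying all step sizes by one constant changes neither $\kappa(\widehat H)$ nor $Q_\infty$. So we may assume that the largest of the numbers $\mu_\ell,\nu_\ell$ equals one. Looking at the corresponding block of $\widehat T$ shows that $\|\widehat H\|\geq\frac12$ with probability tending to one. As $Q_\infty\leq1$, it suffices to work on the event $\mathcal G=\{\lambda_{\min}(\widehat H)\geq s_0\}$, where $s_0=1/(2\kappa)$. The function $\mathbf 1_{\mathcal G}f$ is analytic and bounded by one on the half-plane $\operatorname{Re}s>-s_0/2$. Proposition \ref{prop:two} with $I=[s_0/2,s_0]$ and $K=\{0\}$, together with Lemma \ref{lem:resolvent} and \eqref{eq:Q}, gives \eqref{eq:gap}.

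\medskip\noindent\emph{Proof of the converse.} Put $\varrho=e^{-\beta/(2L)}$ and $N=I-A$. The stated parameterization has $T=(I-\varrho N)/\sqrt{20}$ and $\nu_L=\varrho^2/20$. Everything below holds with probability tending to one.

As in Lemma \ref{lem:twosided}, $\|\widehat H\|\leq1$. By Lemma \ref{lem:moments}, $\|N^j\|=\max_k\norm{\Phi_{k,k+j}}\leq C\sqrt j$ for $1\leq j<L$, and $N^L=0$. Hence
\[
\norm{(I-\varrho N)^{-1}}\leq1+C\sum_{j\geq1}\varrho^j\sqrt j\leq C(L/\beta)^{3/2},\qquad \lambda_{\min}(\widehat H)\geq c(\beta/L)^3 .
\]
The kernel of $M$ is spanned by the vector $\psi$ with output coordinate $1$ and hidden blocks $\varrho^{L+1-\ell}b^{(\ell)}$. The projection of $o$ onto it is $\psi/\norm\psi^2$. Since every $\|b^{(\ell)}\|$ tends to one,
\[
Q_\infty(L)=\frac{e^{-\beta}\|b^{(1)}\|^2}{\norm\psi^4}\geq\frac{e^{-\beta}}{5L^2}\geq\frac{e^{-3\beta}}5 .
\]
The distance from $(I-M)^to$ to this projection is at most $\exp(-ct\beta^3/L^3)$. For $t\geq CL^3/\beta^2$ it is at most $\frac12Q_\infty(L)^{1/2}$, and so $Q_t(L)\geq\frac14Q_\infty(L)$. This proves Theorem \ref{thm:general}.

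\section{Proof of Proposition \ref{prop:linear}}
For (a), use the coordinates of Section \ref{sec:general}. The linearized iterates are $\pi_{L+1}\Delta\sqrt{\alpha_L}\,\varphi(\widehat H)g$, where $0\leq\varphi(\lambda)\leq1/\lambda$ on the spectrum. Moreover $\widehat H\succeq T^\top T$, which is positive definite and does not involve $\pi_{L+1}$. So $\sup_t\norm{u_t}=O(\pi_{L+1}|\Delta|)$. Once this is smaller than every $|z_i^{(\ell)}|$, no sign ever changes and the two iterations agree.

For (b), write $\widetilde u_t,\widetilde e_t$ for the true iterates. We first show that the linearized iterates are spread over many coordinates. Let $v$ be $u_t^{(\ell)}$ or $W^{(\ell+1)\top}e_t^{(\ell+1)}$. Both $\Delta$ and $\norm{v/\Delta}$ are bounded in probability. In the model of Lemma \ref{lem:signs}, given the masks, the law of $v/\Delta$ is invariant under separate rotations of the active and inactive coordinates of layer $\ell$. Each group has size about $n/2$, and the signs $S$ do not affect $\ell^4$ norms. Hence $n\norm v_4^4$ is bounded in probability. For any random set $\mathcal I$ with $|\mathcal I|/n\to0$ in probability, it follows that
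\begin{equation}\label{eq:deloc}
\norm{\mathbf 1_{\mathcal I}v}^2\leq|\mathcal I|^{1/2}\norm v_4^2\to0\quad\text{in probability}.
\end{equation}

Now suppose that $\norm{\widetilde u_t-u_t}\to0$ in probability, as is the case for $t=0$. Let $\mathcal I$ be the set of neurons with $|z_i|\leq|\widetilde u_{t,i}|$. It contains every neuron that has changed sign. For each $\tau>0$,
\[
|\mathcal I|\leq\#\{i:|z_i|\leq\tau\}+\norm{\widetilde u_t}^2/\tau^2 .
\]
Given the previous layer, each $z_i$ is a centered Gaussian whose variance tends to $2$ in probability. Letting $n\to\infty$ and then $\tau\to0$ shows that $|\mathcal I|/n\to0$.

Coordinatewise, $|\sigma(z+\widetilde u_t)-\sigma(z)-D\widetilde u_t|\leq\mathbf 1_{\mathcal I}|\widetilde u_t|$. The norms of the weight matrices are bounded in probability, so \eqref{eq:deloc} gives $\|\widetilde e_t^{(\ell)}-e_t^{(\ell)}\|\to0$ for all $\ell\leq L+1$. The true gradient in layer $\ell$ is
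\[
\pi_\ell\widetilde e_t^{(\ell)}-\pi_{\ell+1}\operatorname{diag}\big(\sigma'(z^{(\ell)}+\widetilde u_t^{(\ell)})\big)W^{(\ell+1)\top}\widetilde e_t^{(\ell+1)} .
\]
Its mask differs from $D^{(\ell)}$ only on $\mathcal I$. By \eqref{eq:deloc} again, its distance from the linearized gradient tends to zero. Hence $\norm{\widetilde u_{t+1}-u_{t+1}}\to0$ in probability, and (b) follows by induction.

\section{Conclusion}
The cubic growth that fixes the $\mu$P learning rate of a deep ReLU network also fixes the cost of predictive coding. Standard inference takes order $L^3$ steps, and stable momentum lowers this to $L^{3/2}$ (Theorem \ref{thm:standard}). Layerwise rescaling can save a factor $\beta^2$ only by shrinking the first layer's share of the energy exponentially in $\beta$ (Theorem \ref{thm:general}). Such a small signal can be amplified in exact arithmetic, so the second result matters most when noise or dynamic range is a constraint.

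Our theorems concern inference at initialization. They do not say that training must fail with fewer steps, since the top layers alone may fit the data. They also do not cover residual networks, conjugate gradients, or schemes that reorder the updates or change variables, such as \cite{epc}. Trained weights, and strong nudging at width comparable to depth, remain open.

\end{document}
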